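# Projected Domain-Lifted Sampling for Universal Two-Variable Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some predicates of a first-order sentence are auxiliary. Can one sample its models so that each interpretation of the remaining predicates counts once, however many expansions it has? We call this the *projected* first-order sampling problem. We prove that every sentence $\forall x\forall y:\psi(x,y)$ with $\psi$ quantifier-free has an exact projected sampler running in expected time polynomial in the domain size. This holds for any choice of hidden predicates, and under any additional two-variable condition on the visible ones. In particular, every class of graphs defined by a matrix partition can be sampled exactly uniformly, even when recognising the class is NP-complete. We then give two lower bounds for samplers that, like ours, return a whole model. Under a nondeterministic planted clique hypothesis, the result fails once hidden predicates may occur in a cardinality constraint, in a tree constraint, or under an existential quantifier. Moreover, expected time cannot be replaced by worst-case time unless the polynomial hierarchy collapses.

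## Introduction

Wang, van Bremen, Wang, and Kuželka (2022) showed how to sample models of $\mathbf{UFO}^2$, the universal two-variable fragment, in time polynomial in the domain size $n$. Their sampler also handles tree and cardinality constraints. Their examples are structures with a certificate attached: coloured trees, and graphs with a marked clique. They point out the difference between a $k$-*coloured* and a $k$-*colourable* graph, and sample the former kind. We ask whether lifted sampling extends to the latter.

For example, the graphs with a homomorphism to the 5-cycle are the interpretations of $E$ in models of the following sentence, with indices modulo 5:

$$
\begin{aligned}
&\forall x\forall y: E(x,y)\to E(y,x)\ \wedge\\
&\forall x: \bigvee_i \Big(C_i(x)\wedge\bigwedge_{j\ne i}\neg C_j(x)\Big)\ \wedge\\
&\forall x\forall y: E(x,y)\to\bigvee_i \big(C_i(x)\wedge (C_{i-1}(y)\vee C_{i+1}(y))\big).
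\end{aligned}
$$

Sampling a model and erasing the $C_i$ weights each graph by its number of homomorphisms. That number is 10 for a complete blow-up of the 5-cycle, and at least $2^{n/2}$ for a bipartite graph. The bias is therefore exponential, and the numbers needed to correct it are hard to compute in general.

We show that the bias can nevertheless be removed exactly, for every $\mathbf{UFO}^2$ sentence. We propose only *stable* colourings, in which no element can move to a colour class at least as large as its own. Stable colourings always exist and can be sampled by lifted methods. The main step is to prove that they overcount by only a polynomial factor on average.

Ordinary lifted sampling extends from $\mathbf{UFO}^2$ to cardinality constraints, a tree constraint and existential quantifiers. We give evidence that projected sampling extends to none of the three. The obstruction already appears in the planted clique sentence of Wang et al. (2022, Example 1).

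## Related Work

Lifted sampling has been extended to the full two-variable fragment $\mathbf{FO}^2$ (Wang et al. 2023) and to counting quantifiers (Wang et al. 2024; Zou et al. 2026a). These samplers count every expansion separately. We use their domain recursion as a subroutine. Projection is well studied for propositional formulas (Gupta et al. 2019), without polynomial time guarantees.

The closest general result that counts structures rather than certificates is that of Zou et al. (2026b). They sample graphs of bounded treewidth with any monadic second-order property. Our classes are typically dense and have unbounded treewidth.

Some particular dense classes have been studied. Dyer and Frieze (1989) colour a uniformly random $k$-colourable graph in expected polynomial time. There a typical graph has one colouring up to renaming, so the overcounting problem does not arise. McDiarmid and Yolov (2019) generate generalised split graphs almost uniformly. We know of no earlier exact sampler for arbitrary matrix partition classes in the sense of Feder et al. (2003).

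Several of our tools are adapted from elsewhere. Accepting only a canonical certificate is due to Karp and Luby (1983). Lemma 3 is a container argument in the style of Kleitman and Winston (1982). The list reduction in Lemma 4 is in the spirit of the quasi-polynomial algorithms of Feder and Hell (2006). Our lower bounds adapt the tournament argument of Ko (1983), which Hemaspaandra et al. (1996) and Dell et al. (2013) applied to the selection of witnesses.

## Background

### Types and Weights

Predicates have arity one or two, equality is allowed, and the domain is $[n]$ with $n\ge2$. Following Wang et al. (2022), a *U-type* fixes all atoms in the single variable $x$. A *B-type* fixes all atoms $R(x,y)$ and $R(y,x)$.

A weighting gives each predicate $P$ two non-negative rationals $w(P)$ and $\bar w(P)$. The weight $W$ of a possible world, or of a type, is the product of $w$ over its true atoms and $\bar w$ over its false atoms. The tree constraint $\mathsf T_R$ says that $R$ is the edge relation of an undirected spanning tree.

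The sentence and weighting are fixed, and implicit constants may depend on both. Algorithms use fair coins.

### Certifying Lower Bounds

Our hardness proofs use the protocol of Goldwasser and Sipser (1986). Fix a constant $c<1$. The input is a polynomial-size circuit and a rational $\beta>0$. Arthur sends random bits, Merlin replies, and Arthur decides in polynomial time. Except with probability $2^{-n}$, the following holds. If the circuit accepts at least a $\beta$ fraction of its inputs, some reply is accepted. If it accepts at most a $c\beta$ fraction, no reply is accepted.

## Problem Statement

Divide the predicates of a sentence $\Gamma$ into *visible* and *hidden* ones. Only visible predicates carry weights. Let $\mathcal R_n$ be the set of visible reducts of models of $\Gamma$ on $[n]$, and let $Z=\sum_{G\in\mathcal R_n}W(G)$.

**Definition 1.** A *projected sampler* for $\Gamma$ takes an $n$ with $Z>0$ and returns a model of $\Gamma$ whose visible reduct equals each $G\in\mathcal R_n$ with probability $W(G)/Z$. The sentence is *domain-liftable under projected sampling* if, for every weighting, it has such a sampler with expected running time polynomial in $n$.

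The hidden part of the output serves as a certificate, and its distribution is unrestricted. With no hidden predicates, the target distribution is that of ordinary first-order sampling.

The usual method of fixing one B-type at a time would need the weight of the reducts that extend a partial assignment. For 3-colourable graphs, it is NP-hard to decide whether that weight is positive.

## Domain-Liftability Under Projected Sampling of $\mathbf{UFO}^2$

**Theorem 1.** *Let $\Gamma=(\forall x\forall y:\psi(x,y))\wedge\Phi\wedge\mathcal C$, where*

- *$\psi$ is quantifier-free and may use any predicates,*
- *$\Phi$ is an $\mathbf{FO}^2$ sentence in the visible predicates, and*
- *$\mathcal C$ is a polynomial-time decidable constraint on the cardinalities of the visible unary predicates.*

*Then $\Gamma$ is domain-liftable under projected sampling.*

We first describe the sampler and then bound its running time.

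### Main Algorithm

Put $\Phi$ in Scott normal form by naming its quantified subformulas with new unary predicates. Their interpretations are uniquely determined, so we may declare them visible with weight 1. After moving the universal conjunct into $\psi$, we have $\Phi=\bigwedge_{h=1}^m\forall x\exists y:\varphi_h(x,y)$ with each $\varphi_h$ quantifier-free.

In this section, a *world* $G$ is an interpretation of the visible predicates with positive weight. It is *admissible* if it satisfies $\Phi\wedge\mathcal C$. We write $G(v)$ and $G(u,v)$ for its U-types and B-types, and $\mathcal B$ for the set of visible B-types of positive weight.

A *colour* is a U-type of the full vocabulary that implies $\psi(x,x)$. Number the colours $1,\dots,p$, and let $\mathrm{vis}(i)$ be the visible part of colour $i$. Let $S_{ij}\subseteq\mathcal B$ consist of the types that extend to a full B-type satisfying $\psi(x,y)\wedge\psi(y,x)$ when $x\neq y$ have colours $i$ and $j$. Swapping $x$ and $y$ turns $S_{ij}$ into $S_{ji}$. Hence $S_{ij}\subseteq S_{i'j'}$ if and only if $S_{ji}\subseteq S_{j'i'}$.

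A *colouring* of $G$ is a map $f:[n]\to[p]$ such that

$$\mathrm{vis}(f(v))=G(v)\quad\text{and}\quad G(u,v)\in S_{f(u)f(v)}\qquad\text{for all }u\ne v.$$

Hidden binary atoms can be chosen separately for each pair. So a world lies in $\mathcal R_n$ exactly when it is admissible and has a colouring.

An *improving move* changes the colour of one element $v$ to some $j\ne f(v)$ with $|f^{-1}(j)|\ge|f^{-1}(f(v))|$, provided that the result is again a colouring. A colouring is *stable* if it has no improving move. Each move increases $\sum_j|f^{-1}(j)|^2$, so any colouring becomes stable within $n^2$ moves.

A *stable pair* $(G,f)$ consists of an admissible world and a stable colouring of it. Its weight is $W(G)$. Let $Z_{\rm st}$ be the total weight of the stable pairs.

> **Algorithm 1: Projected Sampler**
>
> 1. Draw a stable pair $(G,f)$ with probability $W(G)/Z_{\rm st}$.
> 2. Compute the lexicographically first colouring $g$ of $G$.
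> 3. While $g$ has an improving move, apply the lexicographically first one.
> 4. If $g\neq f$, return to step 1. Otherwise fill in the hidden binary atoms and output the model.

The colouring produced by step 3 is stable and depends only on $G$. A single round therefore outputs each $G\in\mathcal R_n$ with probability $W(G)/Z_{\rm st}$, so the output distribution is correct.

### Complexity

We must implement steps 1 and 2 efficiently, and bound the expected number of rounds $Z_{\rm st}/Z$.

**Sampling stable pairs.** Fix $f$. It determines the types $G(v)$, and hence whether $\mathcal C$ holds. Besides $G(u,v)\in S_{f(u)f(v)}$, the remaining conditions on a stable pair are the following *demands* of each element $v$:

- for each $h$ with $\varphi_h(v,v)$ false, some $u\ne v$ satisfies $\varphi_h(v,u)$;
- for each $j\ne f(v)$ with $\mathrm{vis}(j)=G(v)$ and $|f^{-1}(j)|\ge|f^{-1}(f(v))|$, some $u\ne v$ has $G(v,u)\notin S_{jf(u)}$.

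An element has at most $d=m+p$ demands, and they depend only on its colour and the class sizes. Whether $u$ meets a given demand of $v$ depends only on their colours and on $G(v,u)$.

**Lemma 1.** *Step 1 can be performed in expected polynomial time.*

*Proof.* We use the domain recursion of Wang et al. (2023). Fix one of the polynomially many vectors of class sizes allowed by $\mathcal C$. The *state* of an element is its colour together with its unmet demands.

For a set of elements in given states, consider the total weight of the choices of B-types among them that meet all these demands. It depends only on the number of elements in each state, so there are polynomially many such quantities. To compute one, remove an element $v$ and enumerate how many elements of each state are joined to $v$ by each permitted B-type. Each choice that meets the demands of $v$ contributes a product of multinomial coefficients, B-type weights, and the quantity for the remaining elements in their updated states.

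This dynamic program takes polynomial time. Including the U-type weights and the number of maps $f$, it gives the total weight of each size vector. We sample a size vector, then a uniform $f$ with these sizes, and then the B-types by following the recurrence. □

**Mixing.** Let $\theta>0$ be the minimum of $W(b)/\sum_{b'\in S_{ij}}W(b')$ over all $i,j$ and $b\in S_{ij}$. Put $\delta=\theta/2$.

Let $f$ be a colouring of $G$. Call $(G,f)$ *$s$-mixing* if the following holds for all colours $i,j$ and all $b\in S_{ij}$. Whenever $X\subseteq f^{-1}(i)$ and $Y\subseteq f^{-1}(j)$ are disjoint and $|X|,|Y|\ge s$, at least $\delta|X||Y|$ pairs in $X\times Y$ have type $b$. By averaging, it suffices to check $|X|=|Y|=s$. Let $s(G,f)\le n$ be the least such $s\ge1$.

Stability can be an exponentially unlikely event, but conditioning on it does not destroy mixing.

**Lemma 2.** *There is $s_0=O(\log n)$ such that the pair drawn in step 1 satisfies*
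$$\mathbb P[s(G,f)>s]\le e^{-\delta^2s^2}\le 1/2\qquad\text{for all } s\ge s_0.$$

*Proof.* Condition on $f$, and fix $X$, $Y$ and $b$ as above with $|X|=|Y|=s$. Condition also on the B-types of all pairs other than those between $X$ and $Y$.

The types on $X\times Y$ are then independent draws from $S_{ij}$, proportional to weight, conditioned on meeting the outstanding demands of $X\cup Y$. These demands can be met, and fixing the types of at most $2sd$ pairs suffices to meet them. So the conditioning event has probability at least $\theta^{2sd}$.

For independent draws, Hoeffding's inequality bounds the probability of fewer than $\delta s^2$ occurrences of $b$ by $e^{-2\delta^2s^2}$. A union bound gives

$$\mathbb P[s(G,f)>s]\le|\mathcal B|\,n^{2s}\,\theta^{-2sd}\,e^{-2\delta^2s^2}.$$

Take $s_0=\lceil C\ln n\rceil$ for a large constant $C$. □

Now fix a world $G$ with a colouring $f$, and let $X\subseteq f^{-1}(i)$. Call $y\in[n]$ *deficient* for $X$ if some $b\in S_{if(y)}$ does not occur as $G(x,y)$ with $x\in X\setminus\{y\}$. Write $\mathrm{Def}(X)$ for the set of deficient elements. Let $g$ be a colouring of an induced subworld containing $X$ and $y$, with $g$ equal to $a$ on $X$. Then

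$$y\notin \mathrm{Def}(X)\quad\Longrightarrow\quad S_{if(y)}\subseteq S_{a\,g(y)}.\tag{1}$$

The next lemma locates the deficient elements without knowing $X$.

**Lemma 3.** *Given $G$, $f$, $s$ and $A\subseteq f^{-1}(i)$, one can compute in polynomial time a family $\mathcal F_s(A)$ of subsets of $[n]$ such that:*

1. *for every $X\subseteq A$ with $|X|\ge\max(2s,|A|/p^2)$, some member contains $\mathrm{Def}(X)$;*
2. *if $(G,f)$ is $s$-mixing, every member has fewer than $p|\mathcal B|s$ elements.*

*Proof.* Let $A'\subseteq A$, $y\in[n]$ and $b\in S_{if(y)}$. To *prune* $A'$ by $(y,b)$ is to delete all $x\ne y$ with $G(x,y)=b$. Let $\mathrm{Sp}(A')$ be the set of $y$ for which some such pruning deletes fewer than $\delta|A'|/2$ elements. The family $\mathcal F_s(A)$ consists of the sets $\mathrm{Sp}(A')$, where $|A'|\ge 2s$ and $A'$ arises from $A$ by at most $(4/\delta)\ln p$ prunings. There are polynomially many such sets.

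For the first claim, start with $A'=A$. While some $y\in\mathrm{Def}(X)$ lies outside $\mathrm{Sp}(A')$, prune by $(y,b)$, where $b$ witnesses its deficiency. This keeps $X\subseteq A'$ and multiplies $|A'|$ by at most $1-\delta/2$. Since $|X|\ge|A|/p^2$, the process ends within $(4/\delta)\ln p$ steps. At that point $\mathrm{Def}(X)\subseteq\mathrm{Sp}(A')$ and $|A'|\ge2s$.

For the second claim, suppose $|\mathrm{Sp}(A')|\ge p|\mathcal B|s$. Then some $s$ of its elements, forming a set $Y$, share both their colour and their type $b$. We have $|A'\setminus Y|\ge|A'|/2\ge s$. But fewer than $s\delta|A'|/2\le\delta|Y||A'\setminus Y|$ pairs in $(A'\setminus Y)\times Y$ have type $b$, which contradicts mixing. □

**Finding the first colouring.** The sampled colouring $f$ lets us search among all other colourings.

**Lemma 4.** *Given $G$, a colouring $f$ and lists $L(v)\subseteq[p]$, one can decide in time $n^{O(1)}2^{O(s(G,f))}$ whether $G$ has a colouring $g$ with $g(v)\in L(v)$ for all $v$.*

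*Proof.* First delete from $L(v)$ every $j$ with $\mathrm{vis}(j)\ne G(v)$. For a parameter $s$, we give a recursive procedure that decides whether the subworld on a set $U$ has an $L$-colouring.

If $U$ is empty, accept. If some list is empty, reject. Otherwise partition $U$ into *cells* according to $(f(v),L(v))$. Write $f(A)$ and $L(A)$ for the common values on a cell $A$, and call $A$ *large* if $|A|\ge2ps$. Branch over the following choices:

- For each large cell $A$, choose a colour $a(A)\in L(A)$ and a set $F_A\in\mathcal F_s(A)$. Let $F$ be the union of the other cells and the sets $F_A\cap U$.
- Choose an $L$-colouring $g_0$ of the subworld on $F$.

For $v\in U\setminus F$, let $L'(v)$ consist of those $j\in L(v)$ with

$$G(u,v)\in S_{g_0(u)j}\ \text{ for all }u\in F,\qquad S_{f(A)f(v)}\subseteq S_{a(A)j}\ \text{ for all large }A.\tag{2}$$

Let $M$ be the set of $v\in U\setminus F$ such that $a(A)\in L'(v)$, where $A$ is the cell of $v$. Recurse on $U\setminus(F\cup M)$ with the lists $L'$. Accept if some branch accepts.

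*Soundness.* Extend a colouring from the recursive call by $g_0$ on $F$, and by $a(A)$ on each $M\cap A$. Call the result $g$. Every $v\in U\setminus F$ has $g(v)\in L'(v)$, so all pairs that meet $F$ are correctly coloured. If $u\in M\cap A$ and $v\in U\setminus F$ are distinct, then (2) gives $G(u,v)\in S_{f(A)f(v)}\subseteq S_{g(u)g(v)}$. All other pairs are handled by the recursive call.

*Completeness.* Let $g$ be an $L$-colouring. For each large $A$, let $a(A)$ be a most frequent value of $g$ on $A$, and let $X_A\subseteq A$ be the set where it is taken. Then $|X_A|\ge|A|/p\ge2s$, so Lemma 3 supplies $F_A\supseteq\mathrm{Def}(X_A)$. Take $g_0=g|_F$. By (1), $g(v)\in L'(v)$ for every $v\in U\setminus F$, so this branch accepts.

*Time.* Each element passed to the recursive call has lost the colour $a(A)$ of its cell from its list. Hence the depth is at most $p$. There are at most $p2^p$ cells. If $(G,f)$ is $s$-mixing, then $|F|=O(s)$, and each call has $n^{O(1)}2^{O(s)}$ branches.

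Correctness did not use mixing. We can therefore run the procedure for $s=1,\dots,n$ in parallel and take the first answer. □

**Counting stable colourings.** The last lemma controls the number of rounds.

**Lemma 5.** *Every world $G$ has at most $n^{O(1)}2^{O(s)}$ stable colourings $g$ for which $(G,g)$ is $s$-mixing.*

*Proof.* If there are any, fix one and call it $f$. Deficiency and $\mathcal F_s$ will refer to $f$. Put $V_l=f^{-1}(l)$, and call $l$ *large* if $|V_l|\ge2ps$.

Let $g$ be any colouring as in the statement. We specify its classes one at a time, in non-increasing order of size. It suffices to show that each step has $n^{O(1)}2^{O(s)}$ possible outcomes.

Let $U$ be the set of elements in classes not yet specified. If $|U|<2p^2s$, specify $g|_U$ directly. Otherwise let $t$ be the next colour. Its class has at least $|U|/p$ elements, so for some $i$ the set $X=g^{-1}(t)\cap V_i$ has $|X|\ge|U|/p^2\ge2s$.

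For each large $l$, choose $Y_l\subseteq V_l$ with $|Y_l|\ge|V_l|/p\ge 2s$ on which $g$ has a constant value $a_l$. Using Lemma 3, let $F$ be the union of

- the sets $V_l$ with $l$ not large,
- a member of $\mathcal F_s(V_l)$ containing $\mathrm{Def}(Y_l)$, for each large $l$, and
- a member of $\mathcal F_s(U\cap V_i)$ containing $\mathrm{Def}(X)$.

Then $|F|=O(s)$. Given $U$, there are $n^{O(1)}2^{O(s)}$ possibilities for $(t,i,F,g|_F)$. We claim that these data determine $g^{-1}(t)$. Precisely, an element $v\in U\setminus F$ has $g(v)=t$ if and only if

- (a) $\mathrm{vis}(t)=G(v)$,
- (b) $G(u,v)\in S_{g(u)t}$ for all $u\in F$, and
- (c) $S_{lf(v)}\subseteq S_{li}$ for all large $l$.

Suppose $g(v)=t$. Conditions (a) and (b) are immediate. For large $l$, applying (1) to $Y_l$ gives $S_{lf(v)}\subseteq S_{a_lt}$. The sets $Y_l$ and $X$ contain disjoint subsets of size $s$. Since $(G,g)$ is $s$-mixing, every type in $S_{a_lt}$ occurs between these subsets. Since $f$ is a colouring, all these types lie in $S_{li}$. This proves (c).

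Conversely, suppose (a)–(c) hold. Take $u\notin F$ with $u\ne v$. Then $l=f(u)$ is large, and

$$G(u,v)\in S_{lf(v)}\subseteq S_{li}\subseteq S_{g(u)t},$$

where the last inclusion is (1) applied to $X$ and $u$. Together with (a) and (b), this shows that changing $g(v)$ to $t$ gives a colouring. As $v\in U$, the class of $t$ is at least as large as the class of $v$. Stability therefore forces $g(v)=t$. □

*Proof of Theorem 1.* By Lemma 2, the $s_0$-mixing stable pairs carry at least half of the weight $Z_{\rm st}$. By Lemma 5, each world occurs in at most $n^{O(1)}2^{O(s_0)}=n^{O(1)}$ of them. Thus $Z_{\rm st}\le n^{O(1)}Z$, and the expected number of rounds is polynomial.

Step 2 needs at most $np$ calls to Lemma 4, fixing one colour at a time. By Lemma 2, its expected cost is at most

$$n^{O(1)}\Big(2^{O(s_0)}+\sum_{s\ge s_0}e^{-\delta^2s^2}\,2^{O(s+1)}\Big)=n^{O(1)}.$$

Step 1 is covered by Lemma 1, and steps 3 and 4 take polynomial time. The rounds are independent and identically distributed, so Wald's identity gives a polynomial bound on the total expected time. □

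## Cardinality Constraints, Existential Quantifiers and Tree Constraints

In Theorem 1, hidden predicates occur only in the universal conjunct. We now show, conditionally, that this restriction is needed.

Write $H+K$ for the graph $H$ with all edges inside $K$ added. Let $\mathcal G(n,\frac12,k)$ be the distribution of $H+K$, where $H\sim\mathcal G(n,\frac12)$ and $K$ is a uniform $k$-set.

**Hypothesis 1.** *For every $k(n)=O(\log n)$, no polynomial-size family of nondeterministic circuits accepts, for all large $n$, $\mathcal G(n,\frac12)$ with probability at least $2/3$ and $\mathcal G(n,\frac12,k)$ with probability at most $1/3$.*

This is the planted clique conjecture (Jerrum 1992; Kučera 1995) with nondeterministic distinguishers in the sense of Rudich (1997). We do not know that it follows from the usual conjecture. However, it concerns only cliques of logarithmic size, far below the size $\sqrt n$ at which known efficient tests succeed.

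Representing graphs by reflexive symmetric relations, define

$$
\begin{aligned}
\Lambda&=\forall x\forall y: E(x,x)\wedge(E(x,y)\to E(y,x))\wedge(P(x)\wedge P(y)\to E(x,y)),\\
\Gamma_1&=\Lambda\wedge |P|=\lceil60\ln n\rceil,\\
\Gamma_2&=\Lambda\wedge\forall x\exists y: P(x)\vee(P(y)\wedge D(x,y)),\\
\Gamma_3&=\Lambda\wedge\mathsf T_R\wedge\forall x\forall y: R(x,y)\to \big(P(x)\vee(P(y)\wedge D(x,y))\big).
\end{aligned}
$$

The predicates $P$ and $R$ are hidden. All weights are 1, except that $\bar w(D)=127$.

**Theorem 2.** *Under Hypothesis 1, none of $\Gamma_1,\Gamma_2,\Gamma_3$ is domain-liftable under projected sampling.*

The idea is to plant a fresh clique in a given graph. If there was no large clique before, the sampler must certify the new graph with essentially the fresh clique. If there was one, the two cliques have to share the probability of that graph.

*Proof.* **Setup.** For $\Gamma_2$ and $\Gamma_3$, say that $D$ *allows* a set $K$ if every $x\notin K$ has some $y\in K$ with $D(x,y)$. A suitable tree $R$ exists exactly when $D$ allows $P$: take a path through $P$, and attach every other element to such a $y$. For $\Gamma_1$, treat $D$ as a constant that allows exactly the sets of the prescribed size. In all three cases, $\mathcal R_n$ consists of the pairs $(E,D)$ that have an allowed clique.

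Let $\mu$ be the distribution in which $E\sim\mathcal G(n,\frac12)$ and each atom of $D$ is independently true with probability $1/128$. The target distribution on $\mathcal R_n$ is $\pi=\mu/z$, where $z=\mu(\mathcal R_n)$.

Let $q_\ell$ be the probability that a fixed $\ell$-set is allowed. The expected number of allowed $\ell$-cliques is $e_\ell=\binom n\ell2^{-\binom\ell2}q_\ell$. Choose $k$ to maximise $e_k$, so that $z\le(n+1)e_k$. For large $n$ we claim that

$$60\ln n\le k=O(\log n),\qquad q_k\ge n^{-O(1)},\qquad \mathbb P[D\text{ allows a set of size}<60\ln n]=n^{-\omega(1)}.\tag{3}$$

This is trivial for $\Gamma_1$. Otherwise $q_\ell=(1-\lambda^\ell)^{n-\ell}$ with $\lambda=127/128$. For $\ell<60\ln n$ we have $\lambda^\ell\ge n^{-1/2}$, so $\binom n\ell q_\ell\le e^{-\Omega(\sqrt n)}$. This gives the third claim.

For $\ell\ge\ell_1=\lceil128\ln n\rceil$ we have $\lambda^\ell\le1/n$ and $q_\ell\ge1/4$. Hence $e_{\ell_1}\ge e^{-O(\log^2n)}$, and $e_{\ell+1}/e_\ell\le4n2^{-\ell}<1$ in this range. This gives the first claim.

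Finally, $e_{k+1}\le e_k$ implies $q_{k+1}\le2^kq_k$. Bernoulli's inequality $1-\lambda x\ge(1-x)^\lambda$ implies $q_{k+1}\ge q_k^\lambda$. Thus $q_k\ge2^{-128k}$, which completes the proof of (3).

**The test.** Suppose a projected sampler has expected time at most $n^c$. Stop it after $\tau$ steps, where $\tau$ is a polynomial chosen below. Let $\alpha(E,D,K)$ be the probability that the stopped sampler outputs a model with reduct $(E,D)$ in which more than half of $P$ lies in $K$. For disjoint $K$ and $K'$,

$$\alpha(E,D,K)+\alpha(E,D,K')\le\pi(E,D).\tag{4}$$

On input a graph $H$, Arthur draws uniform $k$-sets $K_1,\dots,K_9$ and copies $D_1,\dots,D_r$ of $D$, all independently, where $r=\lceil n/q_k^2\rceil=n^{O(1)}$. Whenever $D_a$ allows $K_i$, Merlin must certify that

$$\alpha(H+K_i,D_a,K_i)\ge0.9\,\pi(H+K_i,D_a).\tag{5}$$

They use the Goldwasser–Sipser protocol, set to reject when $\alpha\le\pi/2$. The numbers $k$, $r$ and $z$ are given as advice, so the right-hand side is computable.

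**Planted inputs.** Let $H=H_0+K_0$, with $H_0\sim\mathcal G(n,\frac12)$ and $K_0$ a uniform $k$-set. With probability $1-o(1)$, the sets $K_0,\dots,K_9$ are pairwise disjoint. Disjoint sets are allowed independently. So, again with probability $1-o(1)$, every two of them are allowed by a common $D_a$.

Call $j\in\{0,\dots,9\}$ *beaten* if

$$\alpha(H_0+K_j+K_i,D_a,K_i)>\tfrac12\,\pi(H_0+K_j+K_i,D_a)$$

for all $i\ne j$ and all $a$ such that $D_a$ allows $K_i$. On the events above, (4) shows that at most one index is beaten. By symmetry, $0$ is beaten with probability at most $1/10+o(1)$. If it is not beaten, Arthur rejects with probability $1-o(1)$.

**Unplanted inputs.** Let $H\sim\mathcal G(n,\frac12)$. Fix $i$ and $a$, and write $K=K_i$ and $D=D_a$. Except with probability $n^{-\omega(1)}$, the following three events hold:

- Every allowed set has at least $60\ln n$ elements, by (3).
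- Every clique of $H$ has at most $6\ln n$ elements, by a union bound.
- At most $\ln n$ vertices outside $K$ have $0.9k$ or more neighbours in $K$. Indeed, each does so independently with probability at most $e^{-0.32k}\le n^{-19}$.

Assume they hold. The part outside $K$ of any clique of $H+K$ is a clique of $H$. So every allowed clique has at least nine tenths of its elements in $K$. By the third event, $H+K$ has at most $N=2^{k+\ln n}=n^{O(1)}$ cliques of size $k$.

Call $(E,D)\in\mathcal R_n$ *slow* if the stopped sampler outputs it with probability less than $0.9\,\pi(E,D)$. By Markov's inequality, the slow worlds have $\pi$-measure at most $10n^c/\tau$. Under the three events, (5) can fail only if $(H+K,D)$ is slow.

Consider a fixed $(E,D')\in\mathcal R_n$ with at most $N$ cliques of size $k$. Summing over the possible values of $K$ gives

$$\mathbb P[H+K=E,\ D=D']\le\frac{N\,2^{\binom k2}}{\binom nk}\,\mu(E,D')\le\frac{Nz}{e_k}\,\pi(E,D')\le N(n+1)\,\pi(E,D').$$

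Hence (5) is required and fails with probability at most $n^{-\omega(1)}+10N(n+1)n^c/\tau$. For a large enough polynomial $\tau$, this is $o(1/r)$. Arthur then accepts with probability $1-o(1)$.

The two error probabilities sum to at most $1/10+o(1)$. By averaging, we can fix all of Arthur's random choices so that the sum stays below $1/3$. The result is a nondeterministic circuit that violates Hypothesis 1. □

## Applications

### Sampling Combinatorial Structures

Let $M$ be a symmetric $p\times p$ matrix over $\{0,1,*\}$. An *$M$-partition* of a graph divides its vertices into $p$ possibly empty parts. Distinct vertices in parts $i$ and $j$ must be adjacent if $M_{ij}=1$, and non-adjacent if $M_{ij}=0$. This is a $\mathbf{UFO}^2$ condition with the parts hidden, so Theorem 1 gives the following.

**Corollary 1.** *For every fixed $M$, an exactly uniform $M$-partitionable graph on $[n]$ can be generated in expected polynomial time.*

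Examples include the graphs with a homomorphism to a fixed graph, and the graphs that split into $k$ independent sets and $\ell$ cliques. With weights, one can sample $\mathcal G(n,q)$ conditioned on any such class, for fixed rational $q\in(0,1)$. The sentence $\Phi$ can add conditions such as having no isolated vertices.

Theorem 1 also yields a uniformly random satisfiable 2-CNF formula on $n$ variables, viewed as a set of clauses. The clauses are visible binary atoms, and the assignment is a hidden unary predicate.

### Sampling from MLNs

Consider a two-variable Markov logic network whose exponentiated weights are rational. The standard reduction (see Wang et al. 2022) turns it into a weighted sentence whose new predicates are uniquely determined. Taking this sentence as $\Phi$, we can sample the network conditioned on the existence of a hidden labelling. For example, we can condition the friendship graph to be 3-colourable without favouring graphs that have many colourings.

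## Discussion and Conclusion

We have shown that hiding predicates preserves the liftability of sampling for $\mathbf{UFO}^2$, in expected time. The Appendix shows that a worst-case guarantee is unlikely. Under Hypothesis 1, the result also fails for three standard extensions of the fragment.

Both lower bounds use the certificate that the sampler returns. We leave open whether they hold for samplers that output only the visible world. We also leave open tree constraints, counting quantifiers and binary cardinality constraints on *visible* predicates. The last of these includes the uniform generation of sparse 3-colourable graphs with a prescribed number of edges.

## Appendix

### Worst-Case Polynomial Time

The sampler of Wang et al. (2022) generates 3-coloured graphs within a polynomial number of steps on every run. The projected analogue is unlikely to exist. The tolerance in the next statement also covers exact samplers that flip coins with computed rational biases, since those biases can be rounded.

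**Proposition 1.** *Suppose an algorithm runs in worst-case polynomial time and outputs either "fail" or a graph on $[n]$ with a proper 3-colouring. Suppose that, for some $\rho_n>0$, every 3-colourable graph is output with probability in $[\rho_n,\frac32\rho_n]$. Then $\mathsf{coNP}\subseteq\mathsf{NP}/\mathrm{poly}$, and so the polynomial hierarchy collapses (Yap 1983).*

*Proof.* Take an unordered pair of distinct Boolean formulas $\phi,\phi'$, each encoded by $\ell$ bits. The standard reductions give a graph $G_{\{\phi,\phi'\}}$ that is 3-colourable exactly when $\phi\vee\phi'$ is satisfiable. Each 3-colouring yields a satisfying assignment, and so *selects* in polynomial time a satisfiable member of the pair. Pad all these graphs to a common size $n=\ell^{O(1)}$. We may take $\rho=\rho_n$ to be the least output probability of a 3-colourable graph, which has polynomially many bits.

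Let $\beta(\phi,\phi')$ be the probability that the algorithm outputs $G_{\{\phi,\phi'\}}$ with a colouring that selects $\phi$. Say that $\phi$ *covers* $\phi'$ if $\beta(\phi,\phi')\le\frac34\rho$.

Since $\beta(\phi,\phi')+\beta(\phi',\phi)\le\frac32\rho$, one of any two satisfiable formulas covers the other. Every nonempty set of satisfiable formulas therefore has a member that covers at least half of the others. Choosing greedily, we obtain a set $\mathcal D$ of at most $\ell+1$ satisfiable formulas such that every satisfiable formula lies in $\mathcal D$ or is covered by a member of $\mathcal D$.

If $\phi'$ is unsatisfiable, then $\phi'\notin\mathcal D$ and $\beta(\phi,\phi')\ge\rho$ for all $\phi\in\mathcal D$, because every colouring selects $\phi$. If $\phi'$ is satisfiable and not in $\mathcal D$, one of these probabilities is at most $\frac34\rho$. With $\mathcal D$ and $\rho$ as advice, the Goldwasser–Sipser protocol thus certifies unsatisfiability. Hence $\mathsf{coNP}\subseteq\mathsf{AM}/\mathrm{poly}=\mathsf{NP}/\mathrm{poly}$. □
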